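# Local adaptation: How much can delayed rejection gain on Gaussian targets?

Claude

*Autonomous unpublished manuscript*

**Abstract** Delayed rejection lets a sampler learn from rejected candidates within one time step. We determine how much this local adaptation can gain on $d$-dimensional Gaussian targets with unknown mean and with precision eigenvalues in $[\kappa^{-1},1]$. Among all reversible samplers that evaluate the density at no more than $m$ adaptively chosen trial points per step, the smallest worst-case number of evaluations per effective sample is of order $d\kappa/(1+\min\{m/d,\sqrt\kappa\})$. This is proved up to absolute constants for every $m$ when $\kappa\le d^2/\log^2d$, and for every $\kappa$ when $m$ is at most a small multiple of $d$. Otherwise it is proved up to a factor $\log\kappa$, provided $(m+d)\log\kappa$ is at most a small multiple of $d^2$. The upper bound is attained by explicit samplers that are reversible for every target. The lower bound rests on an exponential tail inequality for adaptive linear measurements of a Wishart matrix.

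**Keywords** Delayed rejection · Adaptive Markov chain Monte Carlo · Spectral gap · Oracle complexity

## 1 Introduction and motivation

Markov chain Monte Carlo (MCMC) estimates expectations under a density $\pi\propto e^{-U}$ by averaging along a simulated path. When each value of $U$ requires a run of a numerical model, the natural cost of a sampler is the number of evaluations of $U$ per effective sample.

Haario et al. (2006) reduce this cost by combining two kinds of learning in their DRAM algorithm. Adaptive Metropolis (Haario et al., 2001) learns globally, from the whole past, and gives up the Markov property. Delayed rejection, or DR (Tierney and Mira, 1999; Green and Mira, 2001), learns locally, from the candidates rejected in the current step, and remains Markovian and reversible. In DRAM the later stages only rescale the proposal, although its authors point out that rejected candidates could be used in more elaborate ways. Their simulations show that DR with poor proposals gains much from global adaptation. Is this a weakness of the DR schemes that were tried, or of every such scheme? What is the best that $m$ stages can achieve?

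We study this question for Gaussian targets with unknown mean and with precision eigenvalues in $[\kappa^{-1},1]$. A sampler may use the values it sees in any way that keeps it reversible. It may stop early, and it pays only for the evaluations it makes. The optimal worst-case cost is governed by

$$\Psi(m,d,\kappa)=\frac{d\kappa}{1+\min\{m/d,\sqrt\kappa\}}.\tag{1}$$

Cost of order $\Psi$ can always be attained (Theorem 2). No sampler improves on it by more than a constant factor if $\kappa\le d^2/\log^2d$ or if $m\le a_0d$, where $a_0>0$ is an absolute constant. For larger $\kappa$, none improves on it by more than a factor of order $\log\kappa$, as long as $(m+d)\log\kappa\le a_0d^2$ (Theorem 6). For $\kappa\le d^2/\log^2d$ there are thus three regimes.

| Number of stages | Optimal cost | Gain over random walk Metropolis |
|---|---|---|
| $m\le d$ | $d\kappa$ | constant |
| $d\le m\le d\sqrt\kappa$ | $d^2\kappa/m$ | $m/d$ |
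| $m\ge d\sqrt\kappa$ | $d\sqrt\kappa$ | $\sqrt\kappa$ |

In comparison, the DRAM kernel with the correct covariance has cost $O(d)$.

Earlier results on the efficiency of such samplers mostly concern particular proposals. Bédard et al. (2014) give scaling limits for two-stage DR. Andrieu et al. (2024) bound the spectral gap of random walk Metropolis, and Lee et al. (2021) prove lower bounds for Langevin and Hamiltonian proposals. Pozza and Zanella (2024) show that $m$ proposals give at most $m$ times the gap of Metropolis–Hastings with the averaged proposal, and obtain explicit bounds for Gaussian random walk proposals. When later candidates depend on the target values at earlier ones, the averaged proposal itself depends on the target, and their comparison does not limit what can be learned.

Lower bounds valid for all algorithms have concerned the total number of queries needed to optimize or to produce one sample. Wishart matrices were used for gradient queries by Braverman et al. (2020) and Chewi et al. (2023); see Zhou and Suzuki (2026) for recent bounds on Gaussian sampling. Closest to our method is the work of Dorn et al. (2026) on optimization from function values. They treat each value as a linear measurement of a Wishart matrix, identify the posterior as a restriction to an affine slice, and bound the expected norm of the posterior mean of the inverse.

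The last row of the table is the counterpart of those results. What is new here is the dependence on $m$, which they do not give. Total query complexity on Gaussians never exceeds order $d^2$, whereas the costs found here can be far larger. Moreover, a rare long jump can supply a whole spectral gap, so that an estimate in the mean is too weak. We prove an exponential tail bound instead (Lemma 4), and use reversibility to turn it into a bound on the length of a jump.

Sections 2 and 3 define the samplers and their cost. Section 4 constructs a sampler attaining (1), and Section 5 proves the lower bounds. Section 6 gives three applications.

## 2 Delayed rejection and multi-stage samplers

In DR a candidate $Y_1$ is proposed from the current point $x$. If it is rejected, a second candidate $Y_2$ is proposed, and so on. The acceptance probability at stage $i$ is chosen to preserve reversibility, and involves the values of the target at $x,Y_1,\dots,Y_i$. We retain only this flow of information.

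**Definition 1.** An *$m$-stage sampler* moves from $x\in\mathbb R^d$ as follows. It draws a fresh random seed $\omega$ and reads $U(x)$. It then reads $U$ at trial points $Y_1,Y_2,\dots$, stops after $M\le m$ of them, and returns the next state. Each trial point, the decision to stop and the next state are Borel functions of $x$, $\omega$ and the values read so far. These functions do not otherwise depend on $U$.

This includes every DR scheme whose proposals access the target through its values. Auxiliary evaluations, such as those of Green and Mira (2001), count as trial points. Multiple-try samplers and mixtures of such kernels are also included. Values are read exactly, other computation is free, and the next state need not be a trial point.

## 3 Cost per effective sample

Suppose that the sampler is reversible for $\pi\propto e^{-U}$, and let $X_0,X_1$ be consecutive states with $X_0\sim\pi$. Put

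$$\operatorname{Gap}(U)=\inf_f\frac{E(f(X_1)-f(X_0))^2}{2\operatorname{Var}_\pi f},\qquad \operatorname{Cost}(U)=\frac{1+EM}{\operatorname{Gap}(U)},$$

where $f$ ranges over the nonconstant functions in $L^2(\pi)$. The supremum over $f$ of the integrated autocorrelation time is $2/\operatorname{Gap}-1$. Indicators of small sets show that $\operatorname{Gap}\le1$. Hence $\operatorname{Cost}$ is, within a factor two, the number of evaluations per effective sample for the worst $f$.

**Definition 2.** For $d\ge2$ and $\kappa\ge1$, let $\mathcal U(d,\kappa)$ consist of the potentials

$$U(x)=\tfrac12(x-\mu)^TA(x-\mu)+\tfrac12s,\qquad \mu\in\mathbb R^d,\quad s\in\mathbb R,\quad \kappa^{-1}I\le A\le I.\tag{2}$$

For $m\ge1$, let $\operatorname{Cost}^*(m,d,\kappa)$ be the infimum of $\sup_{U\in\mathcal U(d,\kappa)}\operatorname{Cost}(U)$ over all $m$-stage samplers that are reversible for every $U\in\mathcal U(d,\kappa)$.

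Rescaling space shows that $[\kappa^{-1},1]$ can be replaced by $[\ell/\kappa,\ell]$ for any fixed $\ell>0$. We write $a_0,a_1,\dots$ for positive absolute constants, and $\lesssim$, $\gtrsim$, $\asymp$ for comparisons up to such constants.

By Theorem 1 of Andrieu et al. (2024), random walk Metropolis with increments $N(0,\varsigma^2I/d)$ satisfies

$$\operatorname{Gap}(U)\ge10^{-4}\,\frac{\varsigma^2e^{-2\varsigma^2}}{d\kappa},\qquad U\in\mathcal U(d,\kappa).\tag{3}$$

## 4 A sampler that profits from many stages

The construction uses several known ideas. Exact coordinate moves for Gaussians go back to the overrelaxation of Adler (1981), and Fox and Parker (2017) accelerate them with Chebyshev polynomials. We obtain these polynomials from a product of two reflections, as in Szegedy (2004). The coordinate order is randomized as in Oswald and Zhou (2017), and the path length as in Mackenzie (1989).

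Extend the state by $p,p'\in\mathbb R^d$, and put $\mathcal H=U(x)+\frac12|p|^2+\frac12|p'|^2$. For each coordinate $i$ define a map $R_i$ as follows. Read $U$ at the three points obtained by replacing $x_i$ with $-1,0,1$, and fit a parabola. If the values are finite and its second derivative $c$ lies in $(0,1]$, let $x_i^*$ be its minimizer. Set $r=\sqrt c\,(x_i-x_i^*)$ and $\phi=\arccos(1-c)$, and update $x_i$ and $p_i$ by

$$(r,p_i)\mapsto(r\cos\phi+p_i\sin\phi,\ r\sin\phi-p_i\cos\phi).$$

Otherwise do nothing. The fit does not depend on $x_i$ or $p_i$. Hence, for every $U$, the map $R_i$ is an involution that preserves Lebesgue measure.

Let $F$ be the composition of $R_1,\dots,R_d$ in a given order. Let $V$ exchange $p$ and $p'$, and let $J$ change the signs of both. Define

$$S=F^{-1}VF,\qquad \Phi_t=(SJ)^{t-1}S.$$

These are palindromic products of measure-preserving involutions, so they are measure-preserving involutions too. For a fixed integer $k\ge1$, one step of the sampler is:

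- Draw independently a uniform coordinate order, a uniform $t\in\{1,\dots,k\}$, and $p,p'\sim N(0,I)$.
- Propose $\Phi_t(x,p,p')$, accept with probability $1\wedge\exp(\mathcal H-\mathcal H\circ\Phi_t)$, and discard the momenta.

This uses at most $6kd+1$ trial points. A Metropolis step with a measure-preserving involution is reversible (Tierney, 1998), so the chain in $x$ is reversible for every target.

Now let $U\in\mathcal U(d,\kappa)$ and $z=A^{1/2}(x-\mu)$. The fits are exact, with $c=A_{ii}$. All the maps above are then linear in $(z,p,p')$ and preserve $\mathcal H$. They are therefore orthogonal, and the proposal is always accepted. Let $G$ be the block of $F$ that maps $z$ to $z$. The same block of $S=F^TVF$ is $B=G^TG$, and $0\le B\le I$.

**Lemma 1.** *For $U\in\mathcal U(d,\kappa)$, the average over the coordinate order satisfies $E(I-B)^{-1}\le3\kappa I$.*

**Proof:** Apply $F$ with $p=0$. When coordinate $i$ is visited it changes by $\delta_i=-\partial_iU$, and $|z|^2$ decreases by $(2-A_{ii})\delta_i^2\ge\delta_i^2$. Put $\Lambda_{ij}=A_{ij}$ if $j$ is visited before $i$, and $\Lambda_{ij}=0$ otherwise. Then $(I+\Lambda)\delta=-A^{1/2}z$, with $z$ the initial point. Thus $z^T(I-B)z\ge|(I+\Lambda)^{-1}A^{1/2}z|^2$, which gives

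$$(I-B)^{-1}\le A^{-1/2}(I+\Lambda)(I+\Lambda)^TA^{-1/2}.$$

The off-diagonal part $A_\circ=\Lambda+\Lambda^T$ of $A$ has norm at most one. An index precedes one other given index with probability $1/2$, and two others with probability $1/3$. Hence

$$E\Lambda\Lambda^T=\tfrac13A_\circ^2+\tfrac16\operatorname{diag}(A_\circ^2)\le\tfrac12I.$$

It follows that $E(I+\Lambda)(I+\Lambda)^T\le3I$, and $A^{-1}\le\kappa I$ completes the proof. □

**Theorem 2.** *The sampler above has $\operatorname{Gap}(U)\gtrsim\min\{1,k^2/\kappa\}$ on $\mathcal U(d,\kappa)$. For all $m,d,\kappa$,*

$$\operatorname{Cost}^*(m,d,\kappa)\lesssim\Psi(m,d,\kappa),$$

*and this bound is attained by a sampler that is reversible for every target.*

**Proof:** Let $C$ be the $z$-block of $\Phi_t$. It is also the $z$-block of $(SJ)^t$ and of $(SJ)^{-t}=J(SJ)^tJ$. The average of these two matrices is the Chebyshev polynomial of degree $t$ evaluated at $(SJ+JS)/2$. This last matrix commutes with $J$ and restricts to $B$ on the $z$-space. Writing $B=\cos\Theta$ with $0\le\Theta\le\pi/2$, we get $C=\cos(t\Theta)$.

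For $0\le\vartheta\le\pi/2$,

$$\frac1k\sum_{t=1}^k\sin^2(t\vartheta)\gtrsim\min\{1,k^2\vartheta^2\}.$$

If $k\vartheta\le\pi/2$, this follows from $\sin(t\vartheta)\ge2t\vartheta/\pi$. Otherwise $k\ge2$, and summing the geometric series bounds the average below by $\frac12-(2k\sin\vartheta)^{-1}\ge\frac12-\frac1{2\sqrt2}$.

Since $\vartheta^2\ge1-\cos\vartheta$, the operator convexity of the inverse and Lemma 1 give

$$E(I-C^2)\gtrsim E\big(I+k^{-2}(I-B)^{-1}\big)^{-1}\ge(1+3\kappa/k^2)^{-1}I.\tag{4}$$

Given the order and $t$, the new point is distributed as $Cz+(I-C^2)^{1/2}\xi$ with $\xi\sim N(0,I)$. This kernel preserves the span of the Hermite polynomials of each degree $r\ge1$. Identifying that span with the symmetric $r$-tensors, it acts there as $C^{\otimes r}$ (Janson, 1997, Chapter 4). As $\|C\|\le1$,

$$C^{\otimes r}\le\tfrac12(I+C^2)\otimes I^{\otimes(r-1)}.$$

Averaging and using (4) proves the bound on the gap.

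If $m\le6d$, use random walk Metropolis and (3). Otherwise take $k=\min\{\lfloor(m-1)/(6d)\rfloor,\lceil\sqrt\kappa\rceil\}$. The cost is then $\lesssim kd\cdot\kappa/k^2\lesssim\Psi$. □

## 5 Limits of local adaptation

Fix an $m$-stage sampler that is reversible, with cost at most $\Gamma$, for all potentials of the form (2) with $\ell\kappa^{-1}I\le A\le\ell I$. We run one stationary step on a random target.

First draw $(A,s)$ from a law that is supported in this class and invariant under $A\mapsto OAO^T$ for orthogonal $O$. Draw $\mu\sim N(0,\sigma^2I)$ independently, and then $X_0\sim\pi$. Put

$$\theta=X_0-\mu,\quad g=A\theta,\quad w=g\cdot\theta+s,\quad \Delta=X_1-X_0,\quad \bar N=1+EM.$$

Expectations now include the target. Let $u=\Delta/|\Delta|$, or a fixed unit vector if $\Delta=0$. Every value read by the sampler is a linear measurement of one matrix:

$$U(X_0+z)=\frac12\begin{pmatrix}z\\1\end{pmatrix}^TW\begin{pmatrix}z\\1\end{pmatrix},\qquad W=\begin{pmatrix}A&g\\g^T&w\end{pmatrix}.\tag{5}$$

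Let $H\ge0$ be a bounded nonzero matrix determined by the variables drawn before $X_0$. Apply the definition of the gap to the linear functions given by the eigenvectors of $H$, sum with the eigenvalues as weights, and average over the target. This gives

$$\frac{\bar N}{\Gamma}\le E\,\frac{\Delta^TH\Delta}{2\operatorname{tr}(HA^{-1})}.\tag{6}$$

The quantity $(\theta+\Delta)^TH(\theta+\Delta)-\theta^TH\theta$ changes sign when $X_0$ and $X_1$ are exchanged. By reversibility, for every $r\ge0$,

$$E\big[\Delta^TH\Delta+2\Delta^TH\theta;\ |\Delta|^2\ge r\big]=0.\tag{7}$$

Both $\theta$ and $\theta+\Delta$ are $N(0,A^{-1})$ given the target, so

$$\|\Delta^TA\Delta\|_{L^2}\lesssim d,\qquad \big\||\Delta|^2+|\theta|^2\big\|_{L^2}\lesssim d\kappa/\ell.\tag{8}$$

We also use a *decoupled law* $P_0$. Under it $X_0\sim N(0,\sigma^2I)$ is independent of $W$ and of the variables used to construct $W$, and $U$ is defined by (5). Under the true law, $X_0$ is $N(\theta,\sigma^2I)$ given those variables. The total variation distance between the two laws therefore tends to zero as $\sigma\to\infty$.

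Our estimates under $P_0$ will be uniform in $\sigma$. They concern only variables that are bounded, or dominated by $g^TA^{-1}g\sim\chi^2_d$. They therefore transfer to the true law with an arbitrarily small additive error, and $\sigma$ is always taken large enough for this.

Choose an orthonormal basis $q_1,\dots,q_d$ successively, by a fixed Borel rule, so that the $i$th term of the list

$$Y_1-X_0,\ \dots,\ Y_M-X_0,\ \Delta,\ 0,\ 0,\ \dots$$

lies in the span of $q_1,\dots,q_i$. Let $Q$ be the matrix with these columns. Let $\tilde A_i$ and $\tilde g_i$ be the leading blocks of size $i$ of $Q^TAQ$ and $Q^Tg$. The first assertion below is a form of the usual rotation argument for adaptive queries (compare Braverman et al., 2020).

**Lemma 3.** *Under $P_0$, $(Q^TAQ,Q^Tg,w)$ has the same law as $(A,g,w)$. Under the true law, $E\Delta^TA\Delta\le28\bar N$.*

**Proof:** Work under $P_0$ and condition on $(X_0,\omega)$. Complete $q_1,\dots,q_i$ to an orthogonal matrix $O_i$ by a fixed Borel rule, with $O_0=I$. Suppose that $(O_i^TAO_i,O_i^Tg,w)$ has the original law.

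The entries $(\tilde A_i,\tilde g_i,w)$ of this triple determine, successively, the values at $X_0$ and at the first $i\wedge M$ trial points. They thus determine $q_1,\dots,q_{i+1}$. Hence $O_{i+1}=O_i\operatorname{diag}(I_i,R)$, where $R$ is a function of those entries. Given the entries, the law of the triple is invariant under every rotation of this form. The first assertion follows by induction.

Put $\beta_i=\tilde g_i^T\tilde A_i^{-1}\tilde g_i$. Since $g$ is $N(0,A)$ given $A$, the Cholesky factorization shows that under $P_0$ we have $\beta_i=\xi_1^2+\dots+\xi_i^2$ with independent standard normal $\xi_i$. The process $\exp((\beta_i-2i)/4)$ is a supermartingale. Hence $Z=\max_i(\beta_i-2i)_+$ satisfies $P_0(Z>t)\le e^{-t/4}$, and $EZ\le5$ under the true law.

The vector $\Delta$ lies in the span of the first $M'=(M+1)\wedge d$ basis vectors, so $(\Delta\cdot g)^2\le\beta_{M'}\Delta^TA\Delta$. Now (7) with $H=A$ and $r=0$, and the Cauchy–Schwarz inequality, give

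$$E\Delta^TA\Delta\le4E\beta_{M'}\le8\bar N+20\le28\bar N.\qquad\square$$

Once there are more than $d$ trial points they may span the whole space, and a different argument is needed. Write $\mathcal W_r(n)$ for the Wishart law of $YY^T$, where $Y$ is an $r\times n$ standard Gaussian matrix. We use two results on log-concave densities. Their marginals are log-concave (Prékopa, 1973). On $\mathbb R^j$, the value at the mean is at least $e^{-j}$ times the supremum (Fradelizi, 1997).

**Lemma 4.** *Let $\nu\ge1$ be an integer, $n=d+2+2\nu$ and $W\sim\mathcal W_{d+1}(n)$. A procedure reads at most $j$ numbers $\operatorname{tr}(T_iW)$ and returns a unit vector $e\in\mathbb R^{d+1}$. Each symmetric matrix $T_i$, and $e$, are Borel functions of an independent seed and of the numbers already read. Put $\tau=e^TW^{-1}e$. Then for every $t>0$,*

$$P\big(\nu\tau\ge t(1+j/n),\ e^TWe\le9n\big)\le\exp(5\nu)\,(1+t/2)^{-\nu/2}.\tag{9}$$

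**Proof:** Condition on the seed. Give the symmetric matrices the trace inner product, and let $D$ be the dimension of this space. Since $D$ measurements can determine $W$, we may assume $j\le D$. By orthogonalizing, and adding measurements where necessary, we may assume that exactly $j$ orthonormal matrices $T_i$ are used.

A sequence of answers $y\in\mathbb R^j$ determines these matrices, and hence the linear map $L_yW=(\operatorname{tr}(T_iW))_{i\le j}$. The sequence $y(W)$ produced by $W$ equals $y$ exactly when $L_yW=y$. Applying Fubini's theorem one measurement at a time gives, for Borel $\varphi\ge0$,

$$\int\varphi(W,y(W))\,dW=\int_{\mathbb R^j}dy\int_{L_yW=y}\varphi(W,y)\,dW.\tag{10}$$

The inner integral is with respect to Lebesgue measure on the affine slice.

The Wishart density $f(W)\propto(\det W)^\nu\exp(-\operatorname{tr}W/2)\,1_{\{W>0\}}$ is log-concave. For fixed $L$, so is its marginal $f_L(z)=\int_{LW=z}f$. Let $0<\lambda\le1/2$. Apply (10) to the probability density $(1-\lambda)^Df((1-\lambda)W+\lambda nI)$. This yields

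$$(1-\lambda)^j\int f_{L_y}\big((1-\lambda)y+\lambda L_y(nI)\big)\,dy=1.\tag{11}$$

We bound the integrand from below. Fix $y$, and hence $L=L_y$ and $e$. Put $\alpha=\lambda n/(2(1-\lambda))$. The argument of $f_L$ in (11) equals $(1-\lambda)z_1+\lambda z_2$, where

$$z_1=y+\alpha L(ee^T),\qquad z_2=L\big(n(I-\tfrac12ee^T)\big).$$

For $W>0$ we have $\det(W+\alpha ee^T)=(1+\alpha\tau)\det W$. Therefore

$$f_L(z_1)\ge\exp(-\alpha/2)\int_{LW=y}(1+\alpha\tau)^\nu f.\tag{12}$$

Next, $f'(W)=2^{n/2}\exp(-e^TWe/2)f(W)$ is the Wishart density with scale matrix $I-\frac12ee^T$. Its marginal $f'_L$ is log-concave and has mean $z_2$. Thus $2^{n/2}f_L(z_2)\ge f'_L(z_2)\ge\exp(-j)f'_L(y)$, that is,

$$f_L(z_2)\ge\exp(-j)\int_{LW=y}\exp(-e^TWe/2)\,f.\tag{13}$$

By log-concavity the integrand in (11) is at least $f_L(z_1)^{1-\lambda}f_L(z_2)^\lambda$. Insert (12) and (13), apply Hölder's inequality on the slice, and use (10) again. We obtain

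$$E\Big[(1+\alpha\tau)^{(1-\lambda)\nu}\exp(-\lambda e^TWe/2)\Big]\le(1-\lambda)^{-j}\exp(\lambda j+\lambda n/4)\le\exp(3\lambda j+\lambda n/4).$$

Take $\lambda=\nu/(j+n)\le1/2$. On the event in (9) we have $\alpha\tau\ge t/2$, so the variable under the expectation is at least $(1+t/2)^{\nu/2}\exp(-9\lambda n/2)$. Markov's inequality proves (9). □

We apply Lemma 4 to the sampler with $e=(u,0)$. For each $j<d^2$, interrupt the step if it asks for more than $j$ values, and return an arbitrary unit vector in that case. For $j=d^2$ no interruption is needed, since $d^2\ge D$ when $d\ge4$. A union bound over $j=(M+1)\wedge d^2$ shows that for each $b\ge1$ there is $t_b$, depending only on $b$, such that

$$P\big(\nu\tau>t_b(1+M/d),\ e^TWe\le9n\big)\le d^2\exp(-b\nu).\tag{14}$$

This holds whenever $W\sim\mathcal W_{d+1}(n)$ is independent of $(X_0,\omega)$, and the values read are given by (5) plus a fixed function of $z$.

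Inequality (14) concerns only the direction of a jump. The next lemma converts such information into a bound on its length. Put $i_0=\lfloor d/4\rfloor$.

**Lemma 5.** *Let $d\ge4$ and $b\ge1$, and let $\Pi$ be an orthogonal projection determined before $X_0$ is drawn. Suppose that on an event $\mathcal G$,*

$$|\Pi u|^2\ge\tfrac12,\qquad (u\cdot\Pi\theta)^2\le b(1+M/d),\qquad \tilde A_{i_0}\ge\tfrac d{32}I.$$

*Then $E|\Delta|^2\lesssim b\bar N/d+E[|\Delta|^2+|\theta|^2;\mathcal G^c]$.*

**Proof:** Let $\mathcal S=\{|\Delta|^2\ge32b\}$. On $\mathcal G\cap\mathcal S$,

$$|\Pi\Delta|^2+2\Delta\cdot\Pi\theta\ge\tfrac12|\Delta|^2-\tfrac14|\Delta|^2-4b(1+M/d)\ge\tfrac18|\Delta|^2-4bM/d.$$

The left side is always at least $-|\theta|^2$, and by (7) its expectation over $\mathcal S$ is zero. Hence

$$E[|\Delta|^2;\mathcal G\cap\mathcal S]\le32b\bar N/d+8E[|\theta|^2;\mathcal G^c].$$

On $\mathcal G\setminus\mathcal S$ there are two cases. If $M+1\le i_0$, then $|\Delta|^2\le32\Delta^TA\Delta/d$. Otherwise $|\Delta|^2\le32b\le128b(M+1)/d$. Lemma 3 completes the proof. □

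We recall three facts about $B=YY^T\sim\mathcal W_r(n)$, where $n\ge r$.

- **(W1)** The leading $i\times i$ block $B_1$ has law $\mathcal W_i(n)$. Given $B_1$, the columns to its right are independent $N(0,B_1)$. Its Schur complement has law $\mathcal W_{r-i}(n-i)$ and is independent of both. If $h$ is $N(0,B)$ given $B$, then $|B^{-1}h|^2$ is distributed as a ratio $\chi^2_r/\chi^2_{n-r+1}$ of independent variables (Muirhead, 1982, Section 3.2).
- **(W2)** All singular values of $Y$ lie within $\sqrt r+t$ of $\sqrt n$, except with probability at most $2\exp(-t^2/2)$ (Davidson and Szarek, 2001, Theorem II.13).
- **(W3)** The smallest singular value of $Y$ exceeds $t(\sqrt n-\sqrt{r-1})$, except with probability at most $(a_1t)^{n-r+1}+\exp(-n/a_1)$ (Rudelson and Vershynin, 2009, Theorem 1.1).

In particular, let $d$ be large, $1\le\nu\le d$, $n=d+2+2\nu$ and $r\in\{d-1,d\}$. By (W2), except with probability at most $4\exp(-d/32)$,

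$$\|B\|\le8n\quad\text{and the leading block of size }i_0\text{ is at least }\tfrac d{16}I.\tag{15}$$

By (W3), $\lambda_{\min}(B)\gtrsim\nu^2/d$ with probability at least $0.9$.

**Theorem 6.** *There is an absolute constant $a_0>0$ with the following properties.*

*(i) If $m\le a_0d$ or $\kappa\le d^2/\log^2d$, then*

$$\operatorname{Cost}^*(m,d,\kappa)\asymp\Psi(m,d,\kappa).$$

*(ii) If $\kappa>d^2/\log^2d$ and $(m+d)\log\kappa\le a_0d^2$, then*

$$\frac{\Psi(m,d,\kappa)}{\log\kappa}\lesssim\operatorname{Cost}^*(m,d,\kappa)\lesssim\Psi(m,d,\kappa).$$

**Proof:** By Theorem 2 it suffices to bound $\Gamma$ from below. Taking $\ell=1$, $A=H=I$ and $s=0$ in (6) and Lemma 3 gives $\Gamma\ge d/14$. This settles bounded $\kappa$, and hence also bounded $d$ when $\kappa\le d^2/\log^2d$. The other hypotheses force $d$ to be large when $a_0$ is small. We may therefore assume that $d$ is large.

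Below, $K$ is a large absolute constant, chosen before $a_0$ and before the threshold for $d$. Implied constants are independent of $K$ and $a_0$, except in the last displays of Cases 2 and 3.

*Case 1: $m\le a_0d$.* Let $Y$ be a $d\times r$ standard Gaussian matrix with $r=\lfloor d/2\rfloor$, and let $\Pi_Y$ be the projection on its range. Take $\ell=1$, $s=0$ and

$$A=\kappa^{-1}I+(1-\kappa^{-1})\Pi_Y\ \ge\ YY^T/\|Y\|^2.$$

Put $i=m+1\le d/8$ and $\lambda=\lambda_{\min}(\tilde A_i)$, so that $|\Delta|^2\le\lambda^{-1}\Delta^TA\Delta$. Let $Y'$ consist of the first $i$ rows of $Y$. By Lemma 3, under $P_0$ the variable $\lambda$ is stochastically larger than $\lambda_{\min}(Y'Y'^T)/\|Y\|^2$.

By (W2), $\lambda\ge1/100$ except with probability at most $\exp(-a_2d)$. By (W1), each diagonal entry of $(Y'Y'^T)^{-1}$ is distributed as $1/\chi^2_{r-i+1}$. Bounding the norm of this inverse by its trace gives $\|\lambda^{-1}\|_{L^4}\lesssim d$. Both estimates transfer to the true law, since $\lambda^{-1}\le\kappa$.

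Lemma 3, (8) and Hölder's inequality now give

$$E|\Delta|^2\lesssim\bar N+d^2\exp(-a_2d/4)\lesssim\bar N.$$

As $\operatorname{tr}A^{-1}\ge d\kappa/2$, inequality (6) with $H=I$ yields $\Gamma\gtrsim d\kappa$.

*Case 2: $K^4\le\kappa\le d^2/\log^2d$.* Put $\nu=\lceil Kd/\sqrt\kappa\rceil$, so that $K\log d\le\nu\le d$, and let $n=d+2+2\nu$. Take independent $A\sim\mathcal W_d(n)$ and $s\sim\chi^2_{2\nu+2}$, and condition on

$$\|A\|\le8n,\qquad\lambda_{\min}(A)\ge a_3\nu^2/d,\qquad\operatorname{tr}A^{-2}\ge a_3d^2/\nu^3,\qquad s\le40\nu.\tag{16}$$

For small $a_3$ this event has probability at least $1/2$. Only the trace needs comment. By (W1) and block inversion, the squared norm of each column of $A^{-1}$ is stochastically larger than $\chi^2_{d-1}/(\chi^2_{2\nu+4}(\chi^2_{2\nu+3})^2)$. It is thus at least $2a_3d/\nu^3$ with probability at least $0.95$. By Markov's inequality, at least half of the columns satisfy this bound with probability at least $0.9$.

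For large $K$, (16) puts $A$ in the class with $\ell=8n$. The conditioned law is rotation invariant. By (W1), the law of $W$ is at most twice $\mathcal W_{d+1}(n)$. For $e=(u,0)$, block inversion gives

$$\tau=u^TA^{-1}u+(u\cdot\theta)^2/s.\tag{17}$$

Let $\mathcal G$ be the event that $\nu\tau\le t_1(1+M/d)$ and $\tilde A_{i_0}\ge dI/32$. By (14), (15) and Lemma 3,

$$P_0(\mathcal G^c)\le2d^2\exp(-\nu)+8\exp(-d/32).$$

For large $K$ and $d$, the true probability of $\mathcal G^c$ is therefore at most $(d\kappa)^{-10}$. By (8),

$$E[|\Delta|^2+|\theta|^2;\mathcal G^c]\lesssim(d\kappa)^{-4}.\tag{18}$$

By (17) and $s\le40\nu$, Lemma 5 applies with $\Pi=I$ and gives $E|\Delta|^2\lesssim\bar N/d$. On $\mathcal G$, (16) and (17) give

$$u^TA^{-1}u\lesssim\nu^{-1}\min\{1+m/d,\ d/\nu\}.$$

On $\mathcal G^c$ we use $\|A^{-1}\|\le\kappa$ and (18). Inequality (6) with $H=A^{-1}$ then yields

$$\frac1\Gamma\lesssim\frac{\nu^3}{d^2}\cdot\frac{\min\{1+m/d,\ d/\nu\}}{\nu d}\lesssim\frac1{\Psi(m,d,\kappa)}.$$

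This completes the proof of (i).

*Case 3: the hypotheses of (ii).* A typical matrix from Case 2 is now too well conditioned, so we plant one very small eigenvalue. Put

$$\nu=\lceil K\log\kappa\rceil,\qquad n=d+2+2\nu,\qquad\varepsilon=\frac{Kd^2}{\nu\kappa}.$$

The hypotheses give $\kappa\ge d$ and $\nu(m+d)\le2Ka_0d^2$. For small $a_0$ they also give

$$\nu\le d/1000,\qquad \kappa^{-1}\le\varepsilon\le\nu/K,\qquad m/d\le\sqrt\kappa.$$

Take $B\sim\mathcal W_d(n)$. Let $B_1$ be its leading block of size $d-1$, $h_1$ the column to the right of $B_1$, and $s_1\sim\chi^2_{2\nu+3}$ the Schur complement. Write $E_d$ for the matrix with a single entry $1$, in position $(d,d)$. Put

$$B_0=B-s_1E_d,\qquad v=(-B_1^{-1}h_1,\,1).$$

Then $B_0\ge0$ has kernel spanned by $v$, and it depends only on $(B_1,h_1)$. Condition on

$$\|B_0\|\le8n,\qquad\lambda_{\min}(B_1)\gtrsim\nu^2/d,\qquad|v|^2\asymp d/\nu.$$

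With suitable constants, (W1)–(W3) give this event probability at least $1/2$.

Independently draw $\delta$ uniform on $[\varepsilon,2\varepsilon]$, $s$ uniform on $[\nu,2\nu]$, and a Haar orthogonal matrix $O$. Set

$$A=O(B_0+\delta E_d)O^T.$$

This law is rotation invariant, and $A\ge OBO^T-s_1I$. Lemma 3, (15) and the chi-square tail of $s_1$ show that under $P_0$ we have $\tilde A_{i_0}\ge dI/32$, except with probability at most $\exp(-a_4d)$.

For the remaining estimates we condition on $O$ and use its columns as coordinates. Then

$$A^{-1}=\operatorname{diag}(B_1^{-1},0)+vv^T/\delta.\tag{19}$$

Thus $\|A^{-1}\|\lesssim d/(\nu\varepsilon)=\kappa/(Kd)$. For large $K$, the target belongs to the class with $\ell=9n$.

Let $h_2$ consist of the first $d-1$ coordinates of $g$. Given the target, $h_2\sim N(0,B_1)$ and $\zeta=v\cdot g/\sqrt\delta\sim N(0,1)$ are independent. Moreover,

$$\theta=\theta_1+\zeta v/\sqrt\delta,\qquad\theta_1=(B_1^{-1}h_2,\,0).$$

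The matrix $W$ is far from a typical Wishart matrix, but a known shift repairs this. Put $W^+=W+\nu E_d$. The Schur complement of $B_1$ in $W^+$ is

$$S^+=\begin{pmatrix}\nu+\delta&\sqrt\delta\,\zeta\\ \sqrt\delta\,\zeta&s+\zeta^2\end{pmatrix}.$$

It is independent of $(B_1,h_1,h_2)$, and its three entries have joint density at most $\varepsilon^{-3/2}\le\exp(\nu)$. When $\zeta^2\le\nu$ we have $\nu I\le S^+\le4\nu I$. On this set of matrices the density of $\mathcal W_2(2\nu+3)$ is

$$\frac{(\det S^+)^\nu\exp(-\operatorname{tr}S^+/2)}{4\pi\,(2\nu+1)!}\ \ge\ \exp(-a_5\nu).$$

By (W1), the law of $W^+$ restricted to $\{\zeta^2\le\nu\}$ is therefore at most $\exp(a_6\nu)$ times $\mathcal W_{d+1}(n)$.

The values read by the sampler are those of (5) for $W^+$, minus $\nu z_d^2/2$. Also $e^TW^+e\le9n$ for $e=(u,0)$. We can thus apply (14) to $W^+$ with $b=a_6+1$. Let $\mathcal G$ be the event that

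$$\zeta^2\le\nu,\qquad \nu\,e^T(W^+)^{-1}e\le t_b(1+M/d),\qquad|\theta_1|^2\le a_7d/\nu,\qquad\tilde A_{i_0}\ge\tfrac d{32}I.$$

For large $a_7$, (W1) and the chi-square tails bound the failure probability of the third condition by $4\exp(-\nu)$. Altogether,

$$P_0(\mathcal G^c)\lesssim d^2\exp(-\nu/2)+\exp(-a_4d).$$

For large $K$ and small $a_0$ the true probability is at most $(d\kappa)^{-10}$, and (18) holds again.

Block inversion gives $e^T(W^+)^{-1}e\ge\gamma^T(S^+)^{-1}\gamma$, where $\gamma=(u\cdot v,\,-u\cdot\theta_1)$. Hence on $\mathcal G$,

$$(u\cdot v)^2+(u\cdot\theta_1)^2\lesssim1+M/d.\tag{20}$$

Let $\Pi$ be the projection on $v^\perp$. On $\mathcal G$ we have $(u\cdot v)^2/|v|^2\lesssim\nu(m+d)/d^2\le2Ka_0$, so $|\Pi u|^2\ge1/2$ for small $a_0$. Since $\Pi\theta=\Pi\theta_1$, we also have on $\mathcal G$

$$|u\cdot\Pi\theta|\le|u\cdot\theta_1|+|u\cdot v|\,|\theta_1|/|v|\lesssim(1+M/d)^{1/2}.$$

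Lemma 5 gives $E|\Delta|^2\lesssim\bar N/d$. Then (20), (18) and $|v|^2\lesssim d$ give $E(v\cdot\Delta)^2\lesssim(1+m/d)\bar N/d$.

Finally, by (19), $v^TA^{-1}v\ge|v|^4/\delta\gtrsim\kappa/(K\nu)$. Inequality (6) with $H=vv^T$ yields

$$\frac1\Gamma\lesssim\frac{\nu(1+m/d)}{d\kappa}\lesssim\frac{\log\kappa}{\Psi(m,d,\kappa)}.\qquad\square$$

*Remark.* The gap entered the proof only through (6). The lower bounds therefore remain true if the infimum defining the gap is restricted to linear functions, so they already apply to the estimation of the mean. They also hold for every class of targets containing $\mathcal U(d,\kappa)$, such as all potentials with $\kappa^{-1}I\le\nabla^2U\le I$.

## 6 Examples

### 6.1 Example 1

We first compare DR with DRAM. Suppose that the user's guess $C_0$ for the covariance $\Sigma$ of a Gaussian target is only known to satisfy $C_0\le\Sigma\le\kappa C_0$, and that the mean is unknown. A linear change of variables turns this class into $\mathcal U(d,\kappa)$.

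By Theorem 6, every DR scheme with at most $a_0d$ trial points has worst-case cost $\gtrsim d\kappa$. This holds however it recenters, rescales or reshapes its proposals, and however rarely it reaches its later stages. By (3), plain Metropolis achieves the same order. If $\kappa\le d^2/\log^2d$, no number of stages brings the worst-case cost below order $d\sqrt\kappa$.

Now freeze two-stage DRAM at the first-stage covariance $2.4^2\Sigma/d$, which its adaptation is designed to approximate. Its off-diagonal transition probabilities dominate those of its first stage, so its gap is at least as large. By (3) with $\kappa=1$, its cost is $O(d)$. The correctly adapted kernel thus beats every few-stage scheme by a factor of order at least $\kappa$ in the worst case. For $\kappa\le d^2/\log^2d$ it beats every reversible scheme of Definition 1 by a factor of order at least $\sqrt\kappa$. This comparison leaves out the initial cost of learning $\Sigma$; see Hird et al. (2026) for related estimates.

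### 6.2 Example 2

On a Gaussian target, central differences give the exact gradient from $2d$ values. A reversible sampler that reads $U$ and $\nabla U$ at no more than $k$ points per step therefore acts on $\mathcal U(d,\kappa)$ as a $(2d+1)k$-stage sampler. If $\kappa\le d^2/\log^2d$, Theorem 6 shows that its gap is $\lesssim k^2/\kappa$ on some target of the class.

This covers reversible Hamiltonian samplers with at most $k$ gradient evaluations per step, including those that choose the step size, path length or mass matrix during the step. The rate $\min\{1,k^2/\kappa\}$ is attained in Section 4 from $O(kd)$ values alone.

### 6.3 Example 3

Some restriction on $m$ is necessary in Theorem 6(ii). With $(d+1)(d+2)/2+1$ trial points, a sampler can interpolate $U$ by a quadratic at a fixed set of nodes. It can then use the fitted Gaussian as an independence proposal, staying put if the fit is improper. On $\mathcal U(d,\kappa)$ this gives independent draws at cost $O(d^2)$, whatever $\kappa$ is.

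Theorem 6(ii) shows that this escape needs almost $d^2$ stages. For $\kappa=d^{10}$, say, and $m$ a small multiple of $d^2/\log d$, the optimal cost is still $d^{10}$ up to logarithmic factors.

## 7 Conclusions

Under the conditions of Theorem 6, formula (1) describes what local adaptation can do about an unknown Gaussian covariance. Rejected candidates begin to repay their cost only when there are more of them than dimensions. From there the gain is proportional to their number, until it reaches $\sqrt\kappa$. The advantage of global adaptation observed by Haario et al. (2006) therefore cannot be removed by designing better DR proposals.

The class $\mathcal U(d,\kappa)$ supplies a bound on the largest curvature, and so a workable Metropolis step size. The results do not diminish the other role of DR in DRAM, which is to find an acceptable scale when none is known.

Several questions remain. We have not removed the factor $\log\kappa$ from Theorem 6(ii), nor determined the cost outside the hypotheses of that theorem. The lower bound uses reversibility. The sampler of Section 4 has a single acceptance step, and we do not know whether (1) can also be attained with the stagewise acceptance rule of Tierney and Mira (1999). Its efficiency has been established only for Gaussian targets.
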